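# The Price of a Shared Incumbent in Regularized Decomposition of Three-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularized version of stochastic dual dynamic programming (SDDP) due to Asamov and Powell keeps one incumbent per stage: the latest trial point, whichever scenario produced it. We determine the worst-case cost of this choice for three-stage problems.

We construct linear programs with three scenarios, resource dimension $d$, size polynomial in $d$, and bounded diameter and Lipschitz constant. With probability at least $1/2$, the method, run with a Euclidean penalty and basic dual solutions, retains an error of order $d^{-1/2}$ for $e^{\Omega(d)}$ iterations. This holds simultaneously for all sequences of positive penalty coefficients.

Conversely, for three-stage problems with fixed regularity constants and a fixed lower bound on the probabilities of the first random event, slowly vanishing coefficients give an error of $O(1/\sqrt{\ln K})$ after $K$ iterations, with high probability and in every dimension. The best dimension-free rate obtainable by tuning the coefficients is therefore $\Theta(1/\sqrt{\ln K})$. With one incumbent per realization, the rate is polynomial.

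## 1. Introduction

Cutting plane methods can be very slow in high dimension, and a quadratic penalty around an incumbent solution is the classical remedy. On a scenario tree, the remedy requires an incumbent at every node. Asamov and Powell [1] made it practical for SDDP by letting all nodes of a stage share one incumbent, the resource state visited in the preceding forward pass. Their convergence theorem asserts finite convergence when the penalty coefficients tend to zero, and their experiments show gains that grow with the dimension.

For two-stage problems, proximal bundle methods need a number of iterations that is polynomial in $1/\varepsilon$ and independent of the dimension. One might hope that the shared incumbent inherits such a guarantee, at least on a very small tree and with well-chosen coefficients. We show that it does not, and we identify the guarantee that remains.

The obstacle is that a shared incumbent remembers the scenarios sampled in earlier iterations. We arrange three feasible sets so that this memory performs a random walk on a high-dimensional cube. The penalty then keeps pulling the forward pass toward states at which all but the most recent cuts are useless.

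Our contributions are as follows.

*i)* We give a three-stage, three-scenario linear program of polynomial size on which, with probability at least $1/2$, the method needs exponentially many iterations in the resource dimension $d$ to reach an accuracy of order $d^{-1/2}$. We assume a Euclidean penalty and basic dual solutions. The positive coefficients may be chosen with knowledge of the instance and of all future samples (Theorem 7).

*ii)* We prove a matching dimension-free upper bound for three-stage problems, with independent or Markov uncertainty, when the coefficients vanish slowly. For fixed probabilities and conditioning, the best worst-case iteration count is $\exp(\Theta(L^2D^2/\varepsilon^2))$, where $L$ is the Lipschitz constant and $D$ the diameter (Theorem 9 and Corollary 10).

*iii)* Under the assumptions of the upper bound, a separate incumbent for each realization gives a polynomial rate (Theorem 9). In our example, keeping one incumbent instead of three thus has an exponential cost.

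*iv)* For every prescribed sequence of positive coefficients, we give an instance on which, with probability at least $1/2$, classical SDDP is exact by iteration ten while the regularized method needs exponentially many iterations (Corollary 11).

## 2. Literature Review

SDDP originates with Pereira and Pinto [14], and regularized decomposition with Ruszczyński [15]. With two stages, SDDP reduces to Kelley's method, for which Nesterov [13] presents an exponential lower bound. Stabilization removes this behavior: Kiwiel [9] and Díaz and Grimmer [5] prove polynomial, dimension-free bounds for proximal bundle methods.

The shared incumbent of [1] is also used by Durante, Nascimento and Powell [6]. Guigues, Lejeune and Tekaya [7] extend it to nonlinear problems and other prox-centers, and prove asymptotic convergence. We know of no earlier dimension-free rate for this incumbent, and of no lower bound that isolates the effect of sharing it.

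The iteration bounds for SDDP of Lan [10], Zhang and Sun [16] and Leclère [11] are exponential in the state dimension. Zhang and Sun also prove a lower bound of order $(T/8\varepsilon)^{d/2-1}$ for convex problems with horizon $T$. Our upper bound shows that on a fixed three-stage tree, with fixed accuracy and regularity constants, the suitably tuned regularized method has no such unbounded growth in $d$. Our lower bound therefore needs a different mechanism.

The closest upper bounds are recent. Barros, Guigues, Liang and Monteiro [3] obtain dimension-free bounds for deterministic dual dynamic programming through a fixed strongly convex perturbation. Barros and Guigues [2] treat strongly convex stochastic problems with a modified, bidirectional SDDP. Their bound is dimension-free and exponential in a power of $1/\varepsilon$, and like ours it is the waiting time for a long run of favorable samples. These are upper bounds for other algorithms, without a moving shared incumbent.

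Several of our tools are borrowed. Revealing one coordinate per cut is the classical device for nonsmooth lower bounds [13]. Jensen's formula is a standard way to bound the zeros of power series with restricted coefficients; see [4] for that subject. Our count of repeated words is a compression argument in the spirit of Lempel and Ziv [12]. Hermer, Luke and Sturm [8] study random projections onto sets with no common point as a Markov chain.

## 3. Problem Formulation

We consider stochastic linear programs with stages $t=0,1,2$, finitely many scenarios, bounded feasible sets and relatively complete recourse. Let $R_t$ denote the post-decision resource state, written $R^x_t$ in [1], and let $\omega\in\Omega_1$ be the realization observed at stage 1. Minimizing over all other variables gives

$$v^*=\min_{R_0\in\mathcal R_0}\{C_0(R_0)+V_0^*(R_0)\},\qquad V_0^*(R_0)=\sum_{\omega\in\Omega_1}\mathbb P(\omega)\,q^*(R_0,\omega),$$

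$$q^*(R_0,\omega)=\min_{R_1}\{C_1(R_0,R_1,\omega)+V_1^*(R_1,\omega)\}.$$

All these functions are convex and polyhedral, and $C_1=+\infty$ on infeasible transitions. The set $\mathcal R_0$ is a polytope, and the states reachable from it lie in a polytope $\mathcal R_1$. The function $V_1^*$ is the expected cost of the last stage. It may depend on $\omega$ under Markov uncertainty, but not under stagewise independence. Unmarked norms are Euclidean.

## 4. Quadratic Regularization

The following is the three-stage case of Algorithms 1 and 2 of [1], with identity scaling matrices as in the experiments there. Other matrices are considered in Section 7. Each approximation $\overline V_t^k$ is the maximum of the cuts generated in iterations $0,\dots,k$.

**Algorithm 1.** For $k=0,1,2,\dots$:

1. Sample $\omega^k\in\Omega_1$, independently of earlier samples.
2. *Forward pass.* If $k=0$, let $R_0^0$ minimize $C_0$ and let $R_1^0$ minimize $C_1(R_0^0,\cdot,\omega^0)$. Otherwise, set
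$$R_0^k=\arg\min_{R\in\mathcal R_0}\Big\{C_0(R)+\overline V_0^{k-1}(R)+\tfrac{\varrho^k}{2}\|R-R_0^{k-1}\|^2\Big\},$$
$$R_1^k=\arg\min_{R}\Big\{C_1(R_0^k,R,\omega^k)+\overline V_1^{k-1}(R,\omega^k)+\tfrac{\varrho^k}{2}\|R-R_1^{k-1}\|^2\Big\}.$$
3. *Backward pass.* For each $\omega$, add a supporting hyperplane of $V_1^*(\cdot,\omega)$ at $R_1^k$ to the stage-1 approximation. Define
$$q^k(R_0,\omega)=\min_R\{C_1(R_0,R,\omega)+\overline V_1^k(R,\omega)\}.$$
Add a supporting hyperplane of $\sum_\omega\mathbb P(\omega)q^k(\cdot,\omega)$ at $R_0^k$ to the stage-0 approximation.
4. Compute the lower bound $\underline V^k=\min_{\mathcal R_0}(C_0+\overline V_0^k)$.

For comparison, the variant with *separate incumbents* stores one stage-1 incumbent for each $\omega$. Each is initialized to $R_1^0$, and is used and replaced by the new trial point only when its own realization is sampled.

We measure progress by

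$$\Gamma^K=\min_{k\le K}\{C_0(R_0^k)+V_0^*(R_0^k)\}-\underline V^K .$$

This is the error of the best first-stage decision plus the error of the lower bound.

**Definition 1.** A problem, together with its rule for selecting cuts, has *parameters* $(L,D,\kappa)$, where $\kappa\ge1$, if:

1. The sets $\mathcal R_0$ and $\mathcal R_1$ have diameter at most $D$.
2. Each $V_1^*(\cdot,\omega)$ is $L$-Lipschitz on $\mathcal R_1$. The slopes of the cuts have norm at most $L$ at stage 1 and at most $2\kappa L$ at stage 0.
3. Whenever $R_0,R_0'\in\mathcal R_0$ and $C_1(R_0,R_1,\omega)<\infty$, there is an $R_1'$ with
$$\|R_1'-R_1\|\le\kappa\|R_0'-R_0\|,\qquad C_1(R_0',R_1',\omega)\le C_1(R_0,R_1,\omega)+\kappa L\|R_0'-R_0\|.$$

The last condition is the usual Lipschitz dependence of a linear program on its right-hand side.

## 5. A Problem with Three Scenarios

Throughout this section, $m$ is an integer exceeding a sufficiently large absolute constant, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Put

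$$N=\lceil3\log_2m\rceil,\qquad W=20m,\qquad M=100m,\qquad b=(140M)^{-1/2}.$$

The realizations are $0,+1,-1$, each with probability $1/3$.

One particular cut solves the problem. In scenario $0$, it is hidden whenever a memory vector $y\in[-1,1]^m$ is close to a vertex and one of $M$ counters $z_j$ is zero. The method raises the counters to satisfy its recent cuts. Scenarios $\pm1$ slowly lower them again, and overwrite entries of $y$ so that older cuts become inactive. The entry to overwrite is selected by a pointer $p$ that encodes recent samples.

### 5.1 The pointer

Fix distinct numbers $\lambda_1,\dots,\lambda_{60}\in[0.9,0.91]$, and let $P=[-1,1]^{60}$. For a sequence of signs $v=(v_0,v_1,\dots)$, define $\Phi(v)\in P$ by

$$\Phi(v)_\nu=(1-\lambda_\nu)\sum_{l\ge0}v_l\lambda_\nu^l,\qquad \nu=1,\dots,60 .$$

**Lemma 2.** There is an absolute constant $c_1>0$ such that $\|\Phi(v)-\Phi(v')\|\ge c_1m^{-0.46}$ whenever $v$ and $v'$ differ in one of their first $N$ entries.

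*Proof.* Let $F(\zeta)=\sum_l a_l\zeta^l$, with $a_l\in\{0,\pm1\}$ and $a_0\ne0$. Then $|F(0)|=1$, and $|F|\le50$ on the circle $|\zeta|=0.98$. If $F$ vanished at every $\lambda_\nu$, Jensen's formula would give $(0.98/0.91)^{60}\le50$. The left side exceeds $80$, so this is impossible.

The coefficient sequences form a compact set in the product topology, and each $F(\lambda_\nu)$ is continuous on it. Hence $\max_\nu|F(\lambda_\nu)|$ is bounded below by a positive absolute constant.

If $v$ and $v'$ first differ at index $l<N$, then
$$\Phi(v)_\nu-\Phi(v')_\nu=2(1-\lambda_\nu)\lambda_\nu^lF(\lambda_\nu)$$
for one such $F$. Finally, $\lambda_\nu^l\ge0.9^{3\log_2m}\ge m^{-0.46}$. ∎

For $\omega=\pm1$, define

$$\varphi_\omega(p)=\Big(4+\sum_\nu\frac{1-\lambda_\nu}{\lambda_\nu}(p_\nu-\omega)^2\Big)^{1/2},\qquad T_\omega(p)_\nu=\lambda_\nu p_\nu+(1-\lambda_\nu)\omega .$$

On $P$ we have $2\le\varphi_\omega\le5.6$. The map $T_\omega:P\to P$ is a $0.91$-contraction. Direct calculation gives

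$$T_\omega(\Phi(v))=\Phi(\omega,v_0,v_1,\dots),\qquad T_\omega(p^\circ)=\arg\min_{p\in P}\big\{\varphi_\omega(p)^2+\|p-p^\circ\|^2\big\}.\tag{1}$$

### 5.2 The linear program

A *labeling* assigns to each word in $\{\pm1\}^N$ an address in $\{1,\dots,m\}$ and a sign. It will be chosen in Lemma 6.

Take a grid $G\subset P$ of $O(m^{30})$ points such that every point of $P$ is within $m^{-1/2}$ of $G$. For each $g\in G$, choose a sequence $v$ for which $\Phi(v)$ is nearest to $g$. Let $(i_g,\sigma_g)$ be the label of its first $N$ entries. On the box $\mathcal B=P\times[-1,1]^m\times[0,1]^M$, define

$$f_\omega(p,y,z)=\max_{g\in G}\Big\{\ell_{\omega,g}(p)+\frac2m(1-\sigma_gy_{i_g})\Big\}+\frac{b^2}{W}\sum_{j=1}^Mz_j,\tag{2}$$

where $\ell_{\omega,g}$ is the tangent plane of $\varphi_\omega$ at $g$.

The Hessian of $\varphi_\omega$ is continuous and positive definite on $P$. Thus $\varphi_\omega(p)-\ell_{\omega,g}(p)$ lies between two positive absolute multiples of $\|p-g\|^2$. Comparing with the grid point nearest to $p$, we obtain, uniformly on $\mathcal B$,

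$$|f_\omega(p,y,z)-\varphi_\omega(p)|=O(1/m),\qquad \|g-p\|=O(m^{-1/2})\ \text{ for every maximizer $g$ in (2)}.\tag{3}$$

In particular, $1\le f_\omega\le6$.

*Stage 0.* Let $\mathcal R_0=[0,1]$ and $C_0(R_0)=bR_0/24$.

*Stage 1.* The resource state is

$$R_1=\big(r,\ s,\ u_{+1},\ u_{-1},\ p,\ y/\sqrt m,\ bz\big)\in\mathbb R^{101m+64}.$$

In every scenario we require $r=R_0$ and $(p,y,z)\in\mathcal B$. The remaining constraints and the costs are:

| Realization | Constraints | Cost |
|---|---|---|
| $\omega=0$ | $s=0,\quad u_{+1}=u_{-1}=0$ | $\eta\lVert y\rVert_1$ |
| $\omega=\pm1$ | $s=1,\quad f_\omega(p,y,z)\le u_\omega\le6,\quad u_{-\omega}=6$ | $0$ |

Here $\eta\ge0$. The main example has $\eta=0$, and positive values are needed only for Corollary 11.

*Stage 2.* The last stage is deterministic, with value

$$V(R_1)=b\max\Big\{0,\ \ \frac{1-r}4-s,\ \ \frac{\|y\|_1}m-\frac12-\min_jz_j-s\Big\}.\tag{4}$$

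It is written as the linear program that minimizes $\theta$ subject to $w_i\ge\pm y_i$ for all $i$, and

$$\theta\ge0,\qquad\theta\ge b\Big(\frac{1-r}4-s\Big),\qquad\theta\ge b\Big(\frac1m\sum_iw_i-\frac12-z_j-s\Big)\quad(j=1,\dots,M).\tag{5}$$

To make its feasible set bounded, we add bounds on $\theta$ and $w$ that are slack at the optimal solution with $w_i=|y_i|$. Their multipliers vanish in every optimal dual solution.

*The starting point.* Let $e$ be a unit vector with negative entries in the $p$ and $y$ blocks, positive entries in the $z$ block, and zeros elsewhere. Add $\langle e,R_1\rangle$ to the stage-1 cost, and subtract it from every right-hand side in (5).

The two terms cancel in every stage-1 problem that contains a cut, so we omit them from now on. Their only effect is on iteration $0$: if $\omega^0\ne0$, they force $p=\mathbf1$, $y=\mathbf1$ and $z=0$.

This completes the problem, which we call $\mathcal P_{m,\eta}$. It has $m^{O(1)}$ variables and constraints, and parameters $(L,D,\kappa)=(3,18,1)$. Indeed, the slopes of (4) with respect to $R_1$ have norm at most $\sqrt{1+2b^2}$, and $e$ adds at most $1$. The squared diameter is at most $1+1+72+240+4+b^2M<18^2$. A change of $R_0$ requires only the same change of $r$, and the stage-0 slopes have modulus at most $b/4$.

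Scenarios $\pm1$ cost nothing. In scenario $0$ the choice $y=0$ is optimal. Therefore

$$V_0^*(R_0)=\frac{b(1-R_0)}{12},\qquad v^*=\frac b{24},\qquad C_0(0)+V_0^*(0)=\frac b{12}.\tag{6}$$

**Lemma 3.** A basic optimal dual solution of the last stage produces the zero cut, the cut $b((1-r)/4-s)$, or a cut

$$\psi_{\gamma,j}=b\Big(\frac{\langle\gamma,y\rangle}m-\frac12-z_j-s\Big),\qquad\gamma\in[-1,1]^m .$$

In the last case, $\langle\gamma,y\rangle=\|y\|_1$ at the trial point.

*Proof.* The multipliers $\pi$ of the $M+2$ constraints (5) lie in the unit simplex. The multipliers $\alpha_i^\pm\ge0$ of $w_i\ge\pm y_i$ satisfy $\alpha_i^++\alpha_i^-=(b/m)\sum_{j=1}^M\pi_j$, where the sum runs over the third group in (5).

Dividing $\alpha$ among these $j$ in proportion to $\pi_j$ expresses any dual feasible point as a convex combination of feasible points whose $\pi$ is a unit vector. At a vertex, $\pi$ is therefore a unit vector. This gives the three forms, with $\gamma=(m/b)(\alpha^+-\alpha^-)$. The last assertion holds because the cut is tight at the trial point. ∎

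### 5.3 The forward pass

Assume that $\omega^0\ne0$. Call iteration $k\ge1$ a *write* if $\omega^{k-1}=0$ and $\omega^k\ne0$. Round $0$ begins with iteration $0$, and round $n\ge1$ begins with the $n$th write. Each round ends just before the next write.

Let $\xi_n$ be the sample at write $n\ge1$, and set $\xi_n=1$ for $n\le0$. Put $v^n=(\xi_n,\xi_{n-1},\dots)$. The *word* of write $n$ consists of the first $N$ entries of $v^n$, and the *label* of write $n$ is the label of this word.

Call iteration $k$ *uninformative* if $R_0^k=0$, its stage-0 cut is zero, and its stage-1 cut is zero or some $\psi_{\gamma,j}$. The function (4) vanishes near every feasible state with $s=1$, so a sample $\pm1$ always produces the zero cut at stage 1. In particular, iteration $0$ is uninformative, and the zero cut is present from then on.

In the next two lemmas, $k\ge1$, iterations $0,\dots,k-1$ are uninformative, and the coefficients are positive. Then $R_0^k=0$, since $0$ minimizes both the stage-0 cost and its penalty. We write $(p^\circ,y^\circ,z^\circ)$ and $(p,y,z)$ for the coordinates before and after iteration $k$. The operator $\operatorname{clip}$ projects each coordinate onto its interval in $\mathcal B$.

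**Lemma 4.** If $\omega^k=0$, then $p=p^\circ$, $z\ge z^\circ$, and

$$\|y-y^\circ\|_\infty\le b^2\|z-z^\circ\|_1+\eta m/\varrho^k .$$

Moreover, $z_j>z_j^\circ$ only if some stored cut $\psi_{\gamma,j}$ is nonnegative at $R_1^k$.

*Proof.* The pointer occurs in the objective only through the penalty, so it does not move. The optimality conditions give weights $\pi_h\ge0$ on the stored cuts $\psi_{\gamma_h,j_h}$ that are active at $R_1^k$, and a vector $\zeta\in[-1,1]^m$, such that

$$y=\operatorname{clip}\Big(y^\circ-\frac b{\varrho^k}\sum_h\pi_h\gamma_h-\frac{\eta m}{\varrho^k}\zeta\Big),\qquad z_j=\operatorname{clip}\Big(z_j^\circ+\frac1{b\varrho^k}\sum_{h:\,j_h=j}\pi_h\Big).$$

An active cut is nonnegative because the zero cut is present. This forces $z_{j_h}\le1/2$, so no clipping occurs in the formula for $z$. Hence $\sum_h\pi_h=b\varrho^k\|z-z^\circ\|_1$, and the claims follow. ∎

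The coefficient $\varrho^k$ cancels from the main term of this estimate. This is why tuning it will not help.

**Lemma 5.** Let $\omega^k\ne0$. If iteration $k$ is not a write, then $(p,y,z)$ is unchanged. If it is write $n$, with label $(i,\sigma)$, then:

1. $\|p-\Phi(v^n)\|=O(m^{-1/2})$, uniformly in $n$.
2. $y_i=\sigma$, and the other entries of $y$ are unchanged.
3. $z_j=\max\{0,z_j^\circ-\beta\}$ for all $j$, for some $\beta\in[1/W,6/W]$.

*Proof.* Write $\omega=\omega^k$. The cost and the approximation both vanish on the feasible set, so $R_1^k$ is the Euclidean projection of $R_1^{k-1}$ onto that set.

If $\omega^{k-1}=\omega$, the incumbent is already feasible. If $\omega^{k-1}=-\omega$, it has $u_\omega=6\ge f_\omega$, and the projection only sets $u_{-\omega}=6$.

At a write, the incumbent has $u_\omega=0$. The projection therefore has $u_\omega=f_\omega(p,y,z)$, and $(p,y,z)$ minimizes over $\mathcal B$ the function

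$$f_\omega(p,y,z)^2+\|p-p^\circ\|^2+\frac1m\|y-y^\circ\|^2+b^2\|z-z^\circ\|^2.\tag{7}$$

Fix $y$ and $z$ at their optimal values. By (3), the first two terms differ by $O(1/m)$ from the strongly convex objective in (1). Hence $\|p-T_\omega(p^\circ)\|=O(m^{-1/2})$, and

$$\|p-\Phi(v^n)\|\le0.91\,\|p^\circ-\Phi(v^{n-1})\|+O(m^{-1/2}).$$

The pointer starts at $\Phi(v^0)=\mathbf1$ and moves only at writes. Summing the geometric series proves the first claim.

Let $g$ be a maximizer in (2) at the solution. By (3) and the first claim, $\|g-\Phi(v^n)\|=O(m^{-1/2})$. The sequence $v$ used to label $g$ thus satisfies

$$\|\Phi(v)-\Phi(v^n)\|\le2\|g-\Phi(v^n)\|<c_1m^{-0.46}.$$

By Lemma 2, $g$ has the label $(i,\sigma)$.

All maximizers have this label. So, with $p$ fixed and $(y,z)$ near the solution, $f_\omega$ equals a constant plus $-2\sigma y_i/m+(b^2/W)\sum_jz_j$. Let $\bar f\in[1,6]$ be its value at the solution. The optimality conditions for (7) give

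$$y_i=\operatorname{clip}(y_i^\circ+2\sigma\bar f)=\sigma,\qquad y_l=y_l^\circ\ \ (l\ne i),\qquad z_j=\operatorname{clip}(z_j^\circ-\bar f/W).$$

This proves the remaining claims. ∎

### 5.4 The exogenous information

Regard iteration $0$ as write $0$, which assigns $+1$ to every address. Define $Y^n\in\{0,\pm1\}^m$ by letting $Y_i^n$ be the last sign assigned to address $i$ by a write with index in $(n-W,n]$, or $0$ if there is none. These vectors depend only on the samples and the labeling.

**Lemma 6.** There are an absolute constant $c>0$ and, for every large $m$, a labeling with the following property. Conditionally on $\omega^0\ne0$, with probability at least $9/10$, every $0\le n\le e^{cm}$ satisfies:

- **(E1)** $Y^n$ has at most $m/10$ zero entries.
- **(E2)** $\langle Y^{n'},Y^n\rangle\le m/10$ for all $0\le n'\le n-W$.
- **(E3)** The rounds with indices in $(n-2W,n]$ contain fewer than $M$ samples equal to $0$.

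*Proof.* The signs $\xi_1,\xi_2,\dots$ are independent and uniform. The numbers $Z_n$ of zero samples in the rounds are independent, with $\mathbb P(Z_n=l)=2\cdot3^{-l}$ for $l\ge1$. Since $\mathbb E\,2^{Z_n}=4$, Markov's inequality shows that (E3) fails for a given $n$ with probability at most $4^{2W}2^{-M}=2^{-W}$.

Choose the labels of all words independently and uniformly at random. For $n<W$, conditions (E1) and (E2) hold trivially. Fix $n\ge W$ and $0\le n'\le n-W$. Let $I$ be the set of positive integers in the disjoint windows $(n'-W,n']$ and $(n-W,n]$. Call $l\in I$ a *repeat* if its word equals that of some $l'\in I$ with $N\le l'<l$.

If there are at least $m/200$ repeats, then $h=\lceil m/(200N)\rceil$ of them are congruent modulo $N$. Their words occupy disjoint blocks of the sequence $\xi$. There are at most $(2W)^{2h}$ choices for these repeats and their earlier occurrences. For each choice, $hN$ distinct signs must each equal a specified earlier sign, which has probability $2^{-hN}$. Since $N=O(\ln m)$, the probability of that many repeats is at most

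$$\big(4W^22^{-N}\big)^h\le(1600/m)^{m/(200N)}=e^{-\Omega(m)}.$$

Condition on a sequence $\xi$ with fewer repeats. Give fresh independent labels to the writes in $I$ that are repeats or have index below $N$. There are at most $m/100$ of these. The other writes in $I$ have distinct words, so all labels on $I$ are now independent and uniform.

Let $\tilde Y^{n'}$ and $\tilde Y^n$ be the resulting vectors. Each replacement affects at most two entries. Thus these vectors differ from $Y^{n'}$ and $Y^n$ in at most $m/50$ entries altogether.

A union bound over sets of addresses shows that $\tilde Y^n$ has more than $m/20$ zeros with probability at most $2^m(19/20)^W\le(2/e)^m$. Given all addresses and $\tilde Y^{n'}$, the nonzero entries of $\tilde Y^n$ are independent uniform signs. Hoeffding's inequality gives

$$\mathbb P\big(\langle\tilde Y^{n'},\tilde Y^n\rangle>m/20\big)\le e^{-m/800}.$$

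Outside these events, $Y^n$ has at most $m/20+m/50$ zeros, and $\langle Y^{n'},Y^n\rangle\le m/20+2m/50$. Both bounds are below $m/10$.

For small enough $c$, a union bound over $n',n\le e^{cm}$ leaves a total failure probability of $e^{-\Omega(m)}\le1/10$. Some fixed labeling does at least as well as this average. ∎

We fix such a labeling for the rest of the paper.

### 5.5 The lower bound

**Theorem 7.** Apply Algorithm 1 to $\mathcal P_{m,0}$, with $m$ sufficiently large and basic dual solutions in the backward pass. There is an event of probability at least $3/5$, depending only on the samples, on which every sequence of positive coefficients gives

$$v^*-\underline V^k\ \ge\ \frac1{3000\sqrt m}\qquad\text{and}\qquad C_0(R_0^k)+V_0^*(R_0^k)-v^*\ \ge\ \frac1{3000\sqrt m}$$

for all $k\le e^{cm}$. The same holds for $\mathcal P_{m,\eta}$ with $\eta>0$, provided that $\varrho^k\ge20mM\eta$ for $1\le k\le e^{cm}$.

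*Proof.* Take the event that $\omega^0\ne0$ and (E1)–(E3) hold. Its probability is at least $\frac23\cdot\frac9{10}$. We show by induction that every iteration $k\le e^{cm}$ is uninformative. Then $\underline V^k=0$ and $R_0^k=0$, so by (6) both errors equal $b/24\ge1/(3000\sqrt m)$.

Suppose that iterations $0,\dots,k-1$ are uninformative. It is enough to show that the new stage-1 cut is zero or some $\psi_{\gamma,j}$. In that case the choice $y=0$ gives $q^k(R_0,\omega)=0$ for every $\omega$ and all $R_0$ in a neighborhood of $[0,1]$, so the stage-0 cut is zero.

We have already treated $\omega^k\ne0$. Let $\omega^k=0$, and let $n\le k$ be the current round.

*The memory is nearly intact.* Let $Y_i^n\ne0$. By Lemma 5, or by the initialization, $y_i$ equaled $Y_i^n$ just after the last write to address $i$. Fewer than $W$ writes have occurred since then. None changed $y_i$, and together they lowered each $z_j$ by at most $6$.

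Since $z_j\in[0,1]$, its total increase over this period is at most $7$. By (E3), the period contains fewer than $M$ zero samples. Summing Lemma 4 over these samples, including the current one, gives

$$|y_i-Y_i^n|\le7Mb^2+\frac1{20}=\frac1{10}.\tag{8}$$

Together with (E1), this yields

$$\|y\|_1\ge0.81m,\qquad\|y-Y^n\|_1\le m/5.\tag{9}$$

The same estimates hold at all earlier iterations with sample $0$, each with its own round index.

*Old cuts are inactive.* Let $\psi_{\gamma,j}$ have been generated in a round $n'\le n-W$. By Lemma 3 and (8), $\gamma$ agrees with $Y^{n'}$ on the support of $Y^{n'}$. Hence $\|\gamma-Y^{n'}\|_1\le m/10$. By (E2) and (9),

$$\langle\gamma,y\rangle\le\langle Y^{n'},Y^n\rangle+\|\gamma-Y^{n'}\|_1+\|y-Y^n\|_1\le0.4m .$$

Thus the cut is negative at $R_1^k$. The argument also applies to earlier iterations. So, up to iteration $k$, a cut $\psi_{\gamma,j}$ from round $n'$ is negative at every trial point with sample $0$ in rounds $n'+W$ and later.

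*Some counter is zero.* By (E3), some index $j$ occurs in none of the cuts $\psi_{\gamma,j}$ generated so far in the rounds $(n-2W,n]$. If it occurs in no stored cut at all, then $z_j$ has never left $0$.

Otherwise, all cuts with index $j$ come from rounds up to $n-2W$. By the preceding step and Lemma 4, $z_j$ has not increased since the start of round $n-W$. Each of the $W$ subsequent writes lowered it by at least $1/W$ or left it at zero. Again $z_j=0$.

At $R_1^k$ we therefore have $r=s=0$ and $\min_jz_j=0$. By (9), the third expression in the maximum (4) is at least $0.31$, while the other two equal $0$ and $1/4$. By Lemma 3, the new cut is some $\psi_{\gamma,j}$. This closes the induction. ∎

**Remark 1.** Appending stages with zero cost extends Theorem 7 to every longer horizon. The example is stagewise independent, so the bound applies to both algorithms of [1].

## 6. Beyond the Example

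We now show that, for three stages, the order of the lower bound cannot be increased. The example runs out of counters if scenario $0$ is sampled about $m$ times in a row. Such runs force progress on every problem, once the movement of the first stage is under control.

Let the problem have parameters $(L,D,\kappa)$, and let $\mathbb P(\omega)\ge\mu$ for all $\omega\in\Omega_1$, where $0<\mu\le1/2$. Dividing states by $D$ and costs by $LD$ reduces to the case $L=D=1$, with coefficients $\varrho^kD/L$.

An *$\omega$-chain of length $m$* is a list of iterations $k_1<\dots<k_m$ with sample $\omega$ such that the stage-1 incumbent at $k_{i+1}$ is $R_1^{k_i}$. With a shared incumbent, $m$ consecutive iterations with sample $\omega$ form a chain. With separate incumbents, any $m$ successive visits to $\omega$ do.

**Lemma 8.** Let $L=D=1$, let $m$ and $w$ be positive integers, and let $0<\tau\le1$. Set

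$$J=\Big\lceil\frac{10^4\kappa^2m^2w}{\mu^2\tau^2}\Big\rceil,\qquad n=Jw,\qquad E=\Big\lceil\frac{12\kappa n}\tau\Big\rceil .$$

Suppose that $K\ge En$ and that $\tau\le\varrho^k\le1$ for $1\le k\le K$. Divide iterations $1,\dots,En$ into consecutive windows of length $w$, and suppose that each window contains an $\omega$-chain of length $m$ for every $\omega$. Then $\Gamma^K\le6/\sqrt m$, under either incumbent rule.

*Proof.* We use the standard proximal inequality. If $F$ is convex and $x^+$ minimizes $F+\frac\varrho2\|\cdot-x\|^2$, then for every $u$,

$$F(x^+)-F(u)\le\varrho\langle x^+-x,u-x^+\rangle=\frac\varrho2\big(\|x-u\|^2-\|x^+-u\|^2-\|x^+-x\|^2\big).\tag{10}$$

By Definition 1, $q^*$ and all $q^k$ are $2\kappa$-Lipschitz on $\mathcal R_0$. Since stage-1 cuts are tight,

$$0\le V_1^*(R,\omega)-\overline V_1^k(R,\omega)\le2\|R-R_1^j\|\qquad(R\in\mathcal R_1,\ j\le k).\tag{11}$$

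Define $e^k(R)=\sum_\omega\mathbb P(\omega)\big(q^*(R,\omega)-q^k(R,\omega)\big)$. This function takes values in $[0,2]$, is $4\kappa$-Lipschitz, and is nonincreasing in $k$. The stage-0 cut of iteration $k$ gives

$$V_0^*(R)-\overline V_0^k(R)\le e^k(R_0^k)+4\kappa\|R-R_0^k\|.\tag{12}$$

In particular, $v^*-\underline V^0\le6\kappa$.

*A period in which the first stage moves little.* Split the first $En$ iterations into $E$ periods of length $n$. In one of them the lower bound increases by at most $6\kappa/E$. Let $u$ minimize $C_0+\overline V_0$ at the end of that period. For each $k$ in the period, monotonicity of the approximations gives

$$(C_0+\overline V_0^{k-1})(u)-(C_0+\overline V_0^{k-1})(R_0^k)\le6\kappa/E.$$

Dividing (10) by $\varrho^k/2$ and summing over the period, we get

$$\sum_k\|R_0^k-R_0^{k-1}\|^2\le1+\frac{12\kappa n}{E\tau}\le2 .$$

The first-stage path in this period thus has length at most $\sqrt{2n}$.

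*A window in which little changes.* For a window $(a,a']$ of the period, put

$$\delta=\sum_{k=a+1}^{a'}\|R_0^k-R_0^{k-1}\|,\qquad g=e^a(R_0^a)-e^{a'}(R_0^a)\ge0 .$$

We have $g\le e^a(R_0^a)-e^{a'}(R_0^{a'})+4\kappa\delta$. The sum of $g+\kappa\delta$ over the $J$ windows is therefore at most $2+5\kappa\sqrt{2n}\le10\kappa\sqrt n$. Fix a window with

$$g+\kappa\delta\le\theta:=10\kappa\sqrt{w/J}\le\frac{\mu\tau}{10m}.$$

*Each chain contains a short step.* Fix $\omega$ and an $\omega$-chain in this window. Now let $u$ attain the minimum defining $q^{a'}(R_0^a,\omega)$. For an iteration $k$ of the chain, let $\bar R^k$ be its stage-1 incumbent, and put

$$F_k=C_1(R_0^k,\cdot,\omega)+\overline V_1^{k-1}(\cdot,\omega).$$

Definition 1 supplies a point $u_k$ with $\|u_k-u\|\le\kappa\delta$ and $F_k(u_k)\le q^{a'}(R_0^a,\omega)+2\kappa\delta$. Also, $F_k(R_1^k)\ge q^a(R_0^a,\omega)-2\kappa\delta$. Hence

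$$F_k(u_k)-F_k(R_1^k)\le g/\mu+4\kappa\delta\le4\theta/\mu .$$

Apply (10) with the point $u_k$. Replacing $u_k$ by $u$ changes $\|\bar R^k-u_k\|^2-\|R_1^k-u_k\|^2$ by at most $2\theta$. Since $2\theta+8\theta/(\mu\tau)\le1/m$, we obtain

$$\|R_1^k-\bar R^k\|^2\le\|\bar R^k-u\|^2-\|R_1^k-u\|^2+1/m .$$

Along the chain these inequalities telescope to a sum of at most $2$. So some $k$ in the chain has $\|R_1^k-\bar R^k\|\le\sqrt{2/m}$.

*A short step certifies accuracy.* For this $k$, apply (10) at a minimizer of $F_k$. As $\varrho^k\le1$ and $D=1$,

$$F_k(R_1^k)\le q^{k-1}(R_0^k,\omega)+\sqrt{2/m}.$$

The incumbent is an earlier trial point, so (11) gives $q^*(R_0^k,\omega)\le F_k(R_1^k)+2\sqrt{2/m}$. Combine these two bounds, use $q^{k-1}\le q^{a'-1}$, move from $R_0^k$ to $R_0^{a'-1}$, and average over $\omega$. The result is

$$e^{a'-1}(R_0^{a'-1})\le3\sqrt{2/m}+4\kappa\delta .$$

At stage 0, (10) similarly gives $(C_0+\overline V_0^{a'-1})(R_0^{a'})\le\underline V^{a'-1}+\delta$. With (12), we conclude that

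$$C_0(R_0^{a'})+V_0^*(R_0^{a'})-\underline V^{a'-1}\le3\sqrt{2/m}+9\theta\le6/\sqrt m .$$

Since $\underline V^K\ge\underline V^{a'-1}$, the lemma follows. ∎

**Theorem 9.** Consider a three-stage problem with parameters $(L,D,\kappa)$ and $\mathbb P(\omega)\ge\mu$ for all $\omega\in\Omega_1$, where $0<\mu\le1/2$. There is a $K_0$, depending only on $\kappa$ and $\mu$, such that the following holds for each $K\ge K_0$. With probability at least $1-1/K$, all coefficients satisfying

$$K^{-1/10}L/D\le\varrho^k\le L/D\qquad(1\le k\le K)$$

give, in Algorithm 1,

$$\Gamma^K\le30\,LD\sqrt{\frac{\ln(1/\mu)}{\ln K}} .$$

With separate incumbents, the same statement holds with the bound $\Gamma^K\le7LD\,K^{-1/100}$.

*Proof.* Normalize $L=D=1$, and take $\tau=K^{-1/10}$ and $w=\lfloor K^{1/10}\rfloor$ in Lemma 8. Then $En=O(m^4K^{9/10})$, with a constant depending only on $\kappa$ and $\mu$. Thus $En\le K$ whenever $m\le K^{1/50}$ and $K$ is large. Note also that $|\Omega_1|\le1/\mu$.

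For the shared incumbent, let $m=\lfloor\ln K/(20\ln(1/\mu))\rfloor$. A window contains $\lfloor w/m\rfloor$ disjoint blocks of $m$ iterations. Each block consists entirely of a given $\omega$ with probability at least $\mu^m\ge K^{-1/20}$. Some required chain is therefore missing with probability at most

$$(K/\mu)\exp\big(-K^{-1/20}\lfloor w/m\rfloor\big).$$

For large $K$ this is at most $1/K$, and $m\ge\ln K/(25\ln(1/\mu))$. Lemma 8 gives the first bound.

For separate incumbents, let $m=\lfloor K^{1/50}\rfloor$. A window contains $m$ disjoint blocks of length $\lfloor w/m\rfloor$, and it suffices that every block contain every realization. This fails with probability at most $(K/\mu)\exp(-\mu\lfloor w/m\rfloor)$, which is at most $1/K$ for large $K$. Lemma 8 gives the second bound. ∎

We have not tried to optimize the exponents $1/10$ and $1/100$.

## 7. Algorithmic Tuning

The method of [1] leaves the coefficients and the scaling matrices to the user. We now state what these choices can achieve in the worst case.

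### 7.1 Regularization coefficients

**Corollary 10.** Consider three-stage problems of arbitrary dimension, with three equally likely stage-1 realizations and parameters $(L,D,1)$, solved with basic dual solutions. There are absolute constants $0<c'<C'$ such that for all sufficiently large $K$:

1. The coefficients $\varrho^k=k^{-1/10}L/D$ give $\Gamma^K\le C'LD/\sqrt{\ln K}$ on every such problem, with probability at least $1-1/K$.
2. On one such problem, of resource dimension $O(\ln K)$, with probability at least $3/5$ all positive coefficient sequences give $\Gamma^K\ge c'LD/\sqrt{\ln K}$.

*Proof.* The first claim is Theorem 9 with $\mu=1/3$. For the second, take $m=\lceil c^{-1}\ln K\rceil$ in Theorem 7, and rescale states and costs. Rescaling only multiplies the coefficients by a positive constant. ∎

Equivalently, for small $\varepsilon/(LD)$, the best-tuned method needs $\exp(\Theta(L^2D^2/\varepsilon^2))$ iterations in the worst case to reach accuracy $\varepsilon$ with probability $1/2$. The next result shows that the penalty can itself cause the delay.

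**Corollary 11.** Fix any sequence of positive coefficients. For every sufficiently large $m$ there is an $\eta>0$ such that, on $\mathcal P_{m,\eta}$ and with basic dual solutions, the following hold together with probability at least $1/2$:

1. Algorithm 1 has both errors in Theorem 7 at least $1/(3000\sqrt m)$ for all $k\le e^{cm}$.
2. Classical SDDP ($\varrho^k=0$), with the same samples and any tie-breaking rule, has $\overline V_0^{10}=V_0^*$ on $\mathcal R_0$.

*Proof.* Take $\eta=\min_{1\le k\le e^{cm}}\varrho^k/(20mM)$. The first claim holds on the event of Theorem 7, on which $\omega^0\ne0$.

On this event, classical SDDP has only zero cuts until scenario $0$ is first sampled. At that iteration it chooses $R_0=0$ and minimizes $\eta\|y\|_1$, so $y=0$. The only active piece of (4) is $b((1-r)/4-s)$. The resulting stage-0 cut is $b(1-R_0)/12=V_0^*(R_0)$.

Scenario $0$ is absent from iterations $1,\dots,10$ with probability $(2/3)^{10}<1/10$. Both claims therefore hold with probability at least $3/5-1/10$. ∎

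### 7.2 Scaling matrices

In [1], the squared norm may be replaced by the quadratic form of a matrix $Q_t$. A positive definite $Q_1$ fixed before the instance does not avoid the lower bound.

To see this, let $d=101m+64$, and let $Q_1$ have order $2d-1$, with eigenvalues $a_1\ge\dots\ge a_{2d-1}$ and an orthonormal eigenbasis. For each $i<d$, the plane of the $i$th and $(2d-i)$th eigenvectors contains a unit vector on which the form equals $a_d$. These vectors and the $d$th eigenvector span a $d$-dimensional subspace on which the form is $a_d\|\cdot\|^2$.

Embed the example isometrically in this subspace. The factor $a_d$ is absorbed into the coefficients, and Theorem 7 applies. The matrix $Q_0$ plays no role, because the first stage stays at its incumbent.

## 8. Conclusion

For three-stage problems with fixed probabilities and regularity constants, regularization around the latest trial point can remove the dimension from the iteration bound, but only at the rate $1/\sqrt{\ln K}$. Three scenarios suffice to make this rate sharp, whatever positive coefficients are used. The finite convergence statement of [1] therefore cannot be strengthened to a bound polynomial in the numbers of variables, constraints and scenarios and in $1/\varepsilon$. Separate incumbents restore a polynomial rate.

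These are asymptotic worst-case results with large constants, and they do not conflict with the gains reported in [1] on energy storage models. Our upper bound covers only three stages, and it does not cover geometrically decreasing coefficients. The lower bound covers longer horizons and geometric coefficients as well. The exact rate for longer horizons and the case of two scenarios remain open.
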